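# Recovering Combined Sparse Representations up to Sparsity $M^{3/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined orthogonal matching pursuit (COMB-OMP) recovers sparse vectors in which some coefficients are known to be non-negative. Its known sparsity threshold is $\frac12(1+1/\mu_m)$, where $\mu_m$ is the coherence of the dictionary. For a dictionary with at least $3M/2$ atoms in $\mathbb R^M$, this is $O(\sqrt M)$. We derive a weaker recovery condition for the same algorithm by treating positive and negative correlations separately. Using projective planes, we construct dictionaries with about $2M$ atoms that satisfy it up to sparsity $M^{3/5}$, within logarithmic factors. On these dictionaries COMB-OMP recovers every sufficiently sparse vector without selecting a wrong atom. Finally, we prove that the exponent $3/5$ is optimal among well-conditioned dictionaries.

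## 1. Introduction

We study greedy recovery in the combined model

$$\mathbf y=\mathbf X\boldsymbol\alpha+\mathbf D\boldsymbol\beta=\mathbf G\boldsymbol\delta,\qquad \boldsymbol\alpha\ge0. \tag{1}$$

The dictionary $\mathbf G=[\mathbf X\ \mathbf D]\in\mathbb R^{M\times K_g}$ has unit-norm columns $\mathbf g_i$, called atoms. A coefficient vector is *admissible* if its $\mathbf X$-part is non-negative. An empty $\mathbf D$ gives the non-negative model.

Ramamurthy, Thiagarajan and Spanias [1] introduced COMB-OMP for (1). Let $\mu_x,\mu_d$ be the coherences of $\mathbf X,\mathbf D$, let $\mu_g$ be their cross-coherence, and put $\mu_m=\max(\mu_x,\mu_d,\mu_g)$. Their main theorem states that COMB-OMP finds the unique sparsest ($ML_0$) solution when its number $S$ of non-zeros satisfies

$$S<\tfrac12\left(1+1/\mu_m\right). \tag{2}$$

We keep the strong notion of success behind this theorem. COMB-OMP has *exact recovery of order $S$* if, for every admissible $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_0\le S$ and every way of breaking ties, it selects only atoms in the support and returns $\boldsymbol\delta$ after $\|\boldsymbol\delta\|_0$ iterations. No two such vectors can then give the same $\mathbf y$, so each is the $ML_0$ solution.

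### 1.1. Applications

Model (1) arises in images corrupted by saturation and in portfolios with restrictions on short positions [1]. Our results concern compressed sensing of signals with known signs, where the dictionary can be designed.

### 1.2. Prior Work

For unconstrained OMP, (2) is due to Tropp [2], and it is optimal as a function of $\mu_m$ alone [3]. Non-negative OMP was proposed in [4]. Nguyen, Soussen, Idier and Djermoune [5] obtained (2) for it, and for non-negative orthogonal least squares, by proving that OMP preserves signs. For OMP, using the coherences of the sub-dictionaries can improve (2) by a factor of up to two [6, 7]. Shen and Mousavi [8] give recovery conditions for matching pursuit on cones that include (1). Juditsky, Kılınç Karzan and Nemirovski [9] give verifiable conditions for sign-constrained $\ell_1$ recovery.

If $K_g\ge3M/2$, the Welch bound gives $\mu_m\ge(3M)^{-1/2}$, so (2) allows only $S=O(\sqrt M)$. We know of no published result giving exact recovery of larger order for such a dictionary. Much larger sparsity is possible for OMP under the restricted isometry property if wrong atoms and extra iterations are allowed [10].

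The closest construction to ours is that of Kümmerle and Mixon [11]. They obtain explicit restricted isometries of order $M^{2/3-o(1)}$ from frames whose inner products have two different magnitudes and opposite signs. We use a similar asymmetry, but a constant isometry bound does not by itself exclude wrong selections.

Several of our tools are borrowed. Linking families of vectors through parallel classes of affine designs goes back to Wallis [12]. We use Maurey sampling and chaining as in Rudelson and Vershynin [13], the disjointness argument of Erdős and Tetali [14], and the idea of steering a greedy algorithm by separating coefficient scales [15].

### 1.3. Contributions

Our main result, Theorem 3.5, has three parts.

- It replaces (2) by a weaker deterministic condition, with no change to the algorithm.
- It shows that the new condition can hold with $S\ge M^{3/5}(\ln M)^{-C}$ and $K_g=(2-o(1))M$.
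- It shows that exact recovery forces $S\le CM^{3/5}(\ln M)^{6/5}$ whenever $K_g\ge3M/2$ and the restricted isometry constant of order $S$ is at most $1/10$.

Section 2 constructs the dictionaries, and Section 3 analyzes the algorithm.

### 1.4. Notation

We write $\mathbf E=\mathbf G^T\mathbf G-\mathbf I$. The restricted isometry constant is $\Delta_S=\max_{|\mathcal T|\le S}\|\mathbf E_{\mathcal T\mathcal T}\|_2$. The indicator of a set $\mathcal T$ is $\mathbf 1_{\mathcal T}$, and $\mathbf e_i$ is a coordinate vector. Inequalities, $|\cdot|$ and $[\cdot]^+=\max(\cdot,0)$ act entrywise. The norm $\|\mathbf v\|_{(k)}$ is $1/k$ times the sum of the $k$ largest entries of $|\mathbf v|$, padded with zeros if necessary. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Non-negative Sparse Representations

We need three parameters. They are defined for any $\mathbf G$, although $\mathbf D$ is empty in the construction below. Fix integers $1\le k\le S$.

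**Definition 1.** The positive coherence is

$$\mu_+=\max\Big(\max_{i\ne j}[\mathbf x_i^T\mathbf x_j]^+,\ \mu_d,\ \mu_g\Big).$$

**Definition 2.** The averaged cumulative coherence is

$$\rho=\max\Big(\min(k,S-1)\,\mu_m,\ \max_{\mathcal W\subseteq\mathcal T,\ |\mathcal W|\le k,\ |\mathcal T|\le S}\tfrac1k\mathbf 1_{\mathcal W}^T|\mathbf E|\mathbf 1_{\mathcal T}\Big).$$

For $k=1$ this is the cumulative coherence of [2]. For every $k$ we have $\rho\le(S-1)\mu_m$.

**Definition 3.** The positive discrepancy is

$$\Theta=\max\Big(kS\mu_+,\ \max_{\mathcal T,\mathbf s}\mathbf 1_{\mathcal T}^T\mathbf E\mathbf s\Big).$$

Here $\mathcal T$ is a set of atoms of $\mathbf X$, and $\mathbf s\in\{0,\pm1\}^{K_g}$ is admissible, vanishes on $\mathcal T$, and satisfies $|\mathcal T|+\|\mathbf s\|_0\le S$.

The following theorem is proved in Section 2.2.

**Theorem 2.1.** *For every sufficiently large $M$, there are a dictionary $\mathbf X$ with $(2-o(1))M$ atoms in $\mathbb R^M$ and integers $k\le S$ such that*

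$$S\ge M^{3/5}(\ln M)^{-C},\qquad \rho+S\mu_++\mu_m\Theta=o(1).$$

### 2.1. Construction of the Dictionary

Let $q,n$ be large primes with $q^2\le n\le q^3$. Put $v=n^2+n+1$, $m=\lfloor v/q\rfloor$ and $\ell=\lceil\ln q\rceil$. We write $a\lesssim b$ for $a\le C\ell^Cb$, where $C$ is independent of both $q$ and $n$.

Take $q+1$ disjoint copies of the projective plane of order $n$, called *colors*. Let $\mathbf A$ be their block-diagonal point–line incidence matrix. In each color, $\mathbf A^T\mathbf A=n\mathbf I+\mathbf 1\mathbf 1^T$. Hence $\mathbf A/\sqrt n$ is an isometry on vectors that sum to zero in every color.

The atoms form $m$ *left families* and $m$ *right families*. The $q^2$ atoms of a family are indexed by $\mathbb F_q^2$, and the $q(q+1)$ affine lines of $\mathbb F_q^2$ are its *slots*. The color of a slot is its direction. In each color, map the $mq$ left slots injectively to points and the $mq$ right slots injectively to lines. Choose all these injections independently and uniformly.

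For a left family $F$, let $\mathbf 1_F$ indicate its $q(q+1)$ points. For an atom $t$ of $F$, let $\mathbf p_t$ indicate the points assigned to the $q+1$ slots through $t$, and set

$$\mathbf a_t=\mathbf p_t-\mathbf 1_F/q .$$

For an atom $u$ of a right family $F'$, define $\mathbf 1_{F'},\mathbf p_u,\mathbf a_u$ on the lines in the same way. Each $\mathbf a_t$ and $\mathbf a_u$ sums to zero in every color. Within a family, their Gram matrix is $q\mathbf I-\mathbf 1\mathbf 1^T/q$.

Add one coordinate for each family and define

$$\mathbf x_t=\frac{\mathbf a_t}{\sqrt q}\oplus\frac{\mathbf e_F}q,\qquad \mathbf x_u=\Big(-\frac{\mathbf A\mathbf a_u}{\sqrt{qn}}\Big)\oplus\frac{\mathbf e_{F'}}q .$$

This gives $2mq^2$ atoms in dimension $(q+1)v+2m$. The left atoms are orthonormal, as are the right atoms, and

$$\mathbf x_t^T\mathbf x_u=-\frac{H_{tu}}{q\sqrt n},\qquad H_{tu}=\mathbf a_t^T\mathbf A\mathbf a_u. \tag{3}$$

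For a set $\mathcal T$ of at most $q^3$ atoms on one side, let $\mathbf a_{\mathcal T}$ and $\mathbf p_{\mathcal T}$ be the sums over $\mathcal T$. Put $\bar{\mathbf p}_{\mathcal T}=\mathbf p_{\mathcal T}-\mathbf a_{\mathcal T}$. Then

$$\|\mathbf a_{\mathcal T}\|_\infty\le q,\qquad\|\mathbf a_{\mathcal T}\|_2\le q^2. \tag{4}$$

A *bundle* is the set of points, or lines, of at most $q$ families on one side. We have $\bar{\mathbf p}_{\mathcal T}=q\sum_F\theta_F\mathbf 1_F$, where $\theta_F=|\mathcal T\cap F|/q^2\le1$ and $\sum_F\theta_F\le q$. Therefore

$$\bar{\mathbf p}_{\mathcal T}/q\ \text{ is a convex combination of indicators of bundles.} \tag{5}$$

Let $\|\mathbf f\|_*$ be the largest $\ell_2$ norm of a restriction of $\mathbf f$ to a bundle. By point–line duality, the next four lemmas also hold with the sides exchanged.

**Lemma 2.2.** *With probability $1-o(1)$, we have $-2\ell/q\le H_{tu}\le2\ell$ for all $t,u$, and every right bundle $\mathcal B$ satisfies*

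$$\big\|[\mathbf A\mathbf 1_{\mathcal B}-\ell]^+\big\|_1\le q^2\ell^2. \tag{6}$$

*Proof.* See Appendix A.

**Lemma 2.3.** *Condition on the right injections and on the point set of each left family. Fix a vector $\mathbf f$ on the points and $\tau\ge1$. With probability at least $1-2e^{-\tau}$, every set $\mathcal T$ of at most $q^3$ left atoms satisfies*

$$|\mathbf a_{\mathcal T}^T\mathbf f|\le C\ell q^2\big(\|\mathbf f\|_*+(q+\sqrt\tau)\|\mathbf f\|_\infty\big).$$

*Proof.* See Appendix B.

**Lemma 2.4.** *With probability $1-o(1)$, for every set $\mathcal U$ of at most $q^3$ right atoms and every subset $\mathcal Z$ of a left bundle,*

$$\sum_{z\in\mathcal Z}|(\mathbf A\mathbf a_{\mathcal U})_z|\lesssim q^3+q^2\sqrt{|\mathcal Z|}.$$

*Proof.* For a non-zero vector $\mathbf s$ on the points with entries in $\{0,\pm1\}$, let $\mathbf w$ be $\mathbf A^T\mathbf s$ clipped to $[-\ell,\ell]$. Apply Lemma 2.3 on the right side to every such $\mathbf w$, with $\tau=C\ell\|\mathbf s\|_0$. There are at most $q^8$ points, so the total failure probability is $o(1)$.

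Now let $\mathbf s$ have support $\mathcal Z$. Since $\mathcal Z$ lies in a bundle, the dual form of (6) gives $\|\mathbf A^T\mathbf s-\mathbf w\|_1\le q^2\ell^2$. By (4), this difference contributes at most $q^3\ell^2$ to $\mathbf s^T\mathbf A\mathbf a_{\mathcal U}$. For any right bundle $\mathcal B$, (6) also gives

$$\|\mathbf w_{\mathcal B}\|_2^2\le\ell\,\mathbf 1_{\mathcal Z}^T\mathbf A\mathbf 1_{\mathcal B}\le\ell^2|\mathcal Z|+q^2\ell^3.$$

Lemma 2.3 therefore yields $|\mathbf a_{\mathcal U}^T\mathbf w|\lesssim q^3+q^2\sqrt{|\mathcal Z|}$. Choose the signs of $\mathbf s$ to match those of $\mathbf A\mathbf a_{\mathcal U}$. ∎

**Lemma 2.5.** *With probability $1-o(1)$, all sets $\mathcal T$ of left atoms and $\mathcal U$ of right atoms with $|\mathcal T|,|\mathcal U|\le q^3$ satisfy*

$$-\mathbf a_{\mathcal T}^T\mathbf A\mathbf a_{\mathcal U}\lesssim q^4. \tag{7}$$

*If also $\min(|\mathcal T|,|\mathcal U|)\le q^2$, then*

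$$\sum_{t\in\mathcal T,\,u\in\mathcal U}|H_{tu}|\lesssim q^4. \tag{8}$$

*Proof.* See Appendix C.

### 2.2. Proof of Theorem 2.1

Fix injections for which Lemmas 2.2 and 2.5 hold. Set $S=q^3$, $k=q^2$ and $\varepsilon=q/\sqrt n$. By (3) and Lemma 2.2,

$$\mu_m\lesssim\varepsilon q^{-2},\qquad\mu_+\lesssim\varepsilon q^{-3}.$$

Split the sets in Definitions 2 and 3 into their left and right parts. Then (8) gives $\rho\lesssim\varepsilon$, and (7) gives $\Theta\lesssim\varepsilon q^2$. Thus $\rho+S\mu_++\mu_m\Theta\lesssim\varepsilon$.

Given $M$, choose a prime $q$ within a factor of two of $M^{1/5}(\ln M)^{-c_0}$. Let $n$ be the largest prime for which the dimension is at most $M$, and pad with zero coordinates. The prime number theorem gives $n\sim\sqrt{M/q}$. Hence $q^2\le n\le q^3$, there are $(2-o(1))M$ atoms, and $\varepsilon=O((\ln M)^{-5c_0/4})$. A sufficiently large constant $c_0$ completes the proof. ∎

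## 3. Combined Sparse Representations

We return to an arbitrary $\mathbf G=[\mathbf X\ \mathbf D]$. Table 1 recalls the algorithm.

**Table 1.** COMB-OMP [1], with zero error tolerance.

| Step | Operation |
|---|---|
| Initialize | No atoms are selected, and $\hat{\boldsymbol\delta}=\mathbf 0$. |
| Test | Put $\mathbf r=\mathbf y-\mathbf G\hat{\boldsymbol\delta}$. If $\mathbf r=\mathbf 0$, return $\hat{\boldsymbol\delta}$. |
| Score | Put $\boldsymbol\pi=\mathbf G^T\mathbf r$. Atoms of $\mathbf X$ score $[\pi_i]^+$, and atoms of $\mathbf D$ score $\lvert\pi_i\rvert$. |
| Select | Add an unselected atom of largest score. |
| Update | Minimize the residual norm over admissible vectors on the selected atoms. Return to Test. |

### 3.1. Condition for Recovering the $ML_0$ Solution

A negative correlation within $\mathbf X$ favors a wrong atom only when a true coefficient has been overestimated. We therefore bound the total overestimate.

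**Lemma 3.1.** *(a) If $|\mathcal T|\le S$, then $|\mathbf E_{\mathcal T\mathcal T}|$ has operator norm at most $\rho$ with respect to $\|\cdot\|_{(k)}$. In particular, $\Delta_S\le\rho$.*

*(b) Let $\mathbf v\ge0$ be supported on $\mathbf X$ and let $\mathbf w$ be admissible. If their supports are disjoint and have total size at most $S$, then $\mathbf v^T\mathbf E\mathbf w\le\Theta\|\mathbf v\|_{(k)}\|\mathbf w\|_{(k)}$.*

*Proof.* Let $\theta$ be the $k$-th largest entry of $\mathbf v\ge0$. Then

$$\mathbf v=\min(\mathbf v,\theta)+[\mathbf v-\theta]^+,\qquad\|\mathbf v\|_{(k)}=\theta+\tfrac1k\big\|[\mathbf v-\theta]^+\big\|_1.$$

So $\mathbf v$ is a non-negative combination, of total weight $\|\mathbf v\|_{(k)}$, of indicators and vectors $k\mathbf e_i$ within its support.

By Definition 2, $|\mathbf E_{\mathcal T\mathcal T}|$ maps each of these to a vector of norm at most $\rho$. This proves the norm bound in (a). It also bounds the spectral radius of $|\mathbf E_{\mathcal T\mathcal T}|$, which is at least $\|\mathbf E_{\mathcal T\mathcal T}\|_2$.

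For (b), decompose $\mathbf v$ and $|\mathbf w|$, then restore the signs of $\mathbf w$. A pair of indicators contributes at most $\Theta$. Any other pair contributes at most $kS\mu_+\le\Theta$. ∎

Let $\boldsymbol\delta$ be admissible with support $\mathcal S$, where $|\mathcal S|\le S$. Suppose all atoms selected so far lie in $\mathcal S$. Put $\mathbf h=\boldsymbol\delta-\hat{\boldsymbol\delta}$, and let $\sigma$ be the largest score in $\mathcal S$. Let $\mathcal T$ be the set of atoms of $\mathbf X$ with $h_i<0$. Write $\mathbf h=\mathbf h'-\mathbf h^-$, where $\mathbf h^-\ge0$ has support $\mathcal T$ and $\mathbf h'$ is admissible and vanishes on $\mathcal T$.

**Lemma 3.2.** *If $\rho<1$, then*

$$\|\mathbf h\|_1\le\frac{S\sigma}{1-\rho},\qquad\|\mathbf h^-\|_1\le\frac{\Theta\sigma}{(1-\rho)^2}.$$

*Proof.* For $i\in\mathcal T$ we have $\hat\delta_i>0$, so optimality of the update gives $\pi_i=0$. Since $\boldsymbol\pi=\mathbf h+\mathbf E\mathbf h$, every $i\in\mathcal S$ satisfies

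$$|h_i|\le\sigma+(|\mathbf E||\mathbf h|)_i .$$

Lemma 3.1(a) gives $\|\mathbf h\|_{(k)}\le\sigma/(1-\rho)$. The first bound follows because $k\le S$.

The equation $\boldsymbol\pi_{\mathcal T}=\mathbf 0$ implies

$$(\mathbf I-|\mathbf E_{\mathcal T\mathcal T}|)\mathbf h^-\le(\mathbf I+\mathbf E_{\mathcal T\mathcal T})\mathbf h^-=(\mathbf E\mathbf h')_{\mathcal T}.$$

The vector $\mathbf v=\sum_{j\ge0}|\mathbf E_{\mathcal T\mathcal T}|^j\mathbf 1_{\mathcal T}$ is non-negative, and $\|\mathbf v\|_{(k)}\le1/(1-\rho)$. Multiplying by $\mathbf v^T$ gives $\|\mathbf h^-\|_1\le\mathbf v^T\mathbf E\mathbf h'$. Apply Lemma 3.1(b). ∎

### 3.2. Limit on the Sparsity Threshold

Exact recovery constrains the positive correlations even after any small set of atoms has been projected out.

**Lemma 3.3.** *Suppose $\Delta_S\le1/10$ and COMB-OMP has exact recovery of order $S$. Let $\mathbf P$ project onto the orthogonal complement of the atoms in a set $\mathcal T$, and let $j\notin\mathcal T$. For $1\le r\le S-|\mathcal T|$, the $r$-th largest of the numbers $\mathbf g_j^T\mathbf P\mathbf g_u$, $u\notin\mathcal T\cup\{j\}$, is at most $2/r$.*

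*Proof.* Let $\mathbf h$ minimize $\|\mathbf P\mathbf G\mathbf h\|_2^2$ over probability vectors on the indices of the $r$ largest numbers. Call the minimum $\lambda$. Linear independence gives $\lambda>0$, and the uniform vector gives $\lambda\le2/r$. Optimality gives $\mathbf g_u^T\mathbf P\mathbf G\mathbf h=\lambda$ on the support of $\mathbf h$.

Run the algorithm on $\mathbf G(\mathbf 1_{\mathcal T}+\epsilon\mathbf h)$. We claim that for small $\epsilon>0$ its first $|\mathcal T|$ selections lie in $\mathcal T$. Otherwise, along a sequence $\epsilon\to0$, one fixed list of selections leaves $\mathcal T$ early. The residual after a fixed list depends continuously on the data. That list would thus be a valid run at $\epsilon=0$, contradicting exact recovery of $\mathbf 1_{\mathcal T}$.

For small $\epsilon$ the least-squares coefficients on $\mathcal T$ are positive, so the residual is now $\epsilon\mathbf P\mathbf G\mathbf h$. The next selection lies in the support of $\mathbf h$. Hence $\mathbf g_j^T\mathbf P\mathbf G\mathbf h\le\lambda$, and the left side is at least the $r$-th largest number. ∎

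**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, if $M\ge2$ and $K_g\ge3M/2$, then $S\le CM^{3/5}(\ln M)^{6/5}$.*

*Proof.* See Appendix D.

These results combine into the main theorem.

**Theorem 3.5.** *(a) COMB-OMP has exact recovery of order $S$ if, for some $k\le S$, we have $\rho<1$ and*

$$\rho+S\mu_++(\mu_m-\mu_+)\min\Big(S,\frac{\Theta}{1-\rho}\Big)<1. \tag{9}$$

*This condition holds whenever (2) does.*

*(b) For every sufficiently large $M$, there is a dictionary with $K_g=(2-o(1))M$ that satisfies (9) and $\Delta_S=o(1)$ for some $S\ge M^{3/5}(\ln M)^{-C}$.*

*(c) If $M\ge2$, $K_g\ge3M/2$ and $\Delta_S\le1/10$, then exact recovery of order $S$ requires $S\le CM^{3/5}(\ln M)^{6/5}$, for every division of $\mathbf G$ into $\mathbf X$ and $\mathbf D$.*

*Proof.* In the setting of Lemma 3.2, an atom outside $\mathcal S$ has score at most

$$\mu_+\|\mathbf h'\|_1+\mu_m\|\mathbf h^-\|_1=\mu_+\|\mathbf h\|_1+(\mu_m-\mu_+)\|\mathbf h^-\|_1 .$$

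If $\mathbf h\ne\mathbf 0$, the lemma gives $\sigma>0$, and (9) makes this bound smaller than $\sigma$. Selected atoms score zero by optimality of the update. The next selection is therefore a new atom of $\mathcal S$. Since $\mathbf h=\mathbf 0$ requires all of $\mathcal S$ to be selected, the algorithm returns $\boldsymbol\delta$ after exactly $|\mathcal S|$ iterations.

Under (2), we have $\rho<1$, and the left side of (9) is at most $\rho+S\mu_m\le(2S-1)\mu_m<1$. This proves (a). Part (b) follows from Theorem 2.1 and Lemma 3.1(a), and part (c) is Lemma 3.4. ∎

The gain in (b) comes from the non-negative atoms. Condition (9) remains valid if we append, in new coordinates, any $\mathbf D$ with $S\mu_d\le1/4$.

## 4. Computational Complexity

Under (9), COMB-OMP performs at most $S$ iterations, each with the same cost as before. We do not know how to compute $\Theta$, or $\rho$ for large $k$, in polynomial time. The bounds $\rho\le(S-1)\mu_m$ and $\Theta\le S^2\mu_+$ do give a form of (9) that can be checked directly from the Gram matrix. When $\mu_+/\mu_m\to0$, this form allows $S\le(1-o(1))/\mu_m$, about twice the threshold (2).

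## 5. Conclusions

Among dictionaries with at least $3M/2$ atoms and $\Delta_S\le1/10$, the largest order of exact recovery for COMB-OMP is $M^{3/5}$ up to logarithmic factors. The coherence threshold reaches only order $M^{1/2}$. Our construction is random and has redundancy close to two, and our upper bound assumes good conditioning. Explicit constructions, the same exponent at higher redundancy, and an upper bound without that assumption are left open.

## Appendix A. Proof of Lemma 2.2

Given the images of at most $q\ell$ other slots, a slot is mapped into a prescribed set of size $n+1$ with probability at most $(n+1)/(v-q\ell)\le2/n$. Also, $C^\ell/\ell!$ decays faster than every power of $q$.

For a left family $F$ and a right atom $u$,

$$\Pr(\mathbf 1_F^T\mathbf A\mathbf p_u\ge\ell)\le\binom{q(q+1)}{\ell}(2/n)^\ell\le4^\ell/\ell!\,.$$

With probability $1-o(1)$, all these counts and their duals are therefore at most $\ell$. Then $\mathbf p_t^T\mathbf A\mathbf p_u\le\ell$. Since $\mathbf 1_{F'}=q^{-1}\sum_{u\in F'}\mathbf p_u$, we also have $\mathbf 1_F^T\mathbf A\mathbf 1_{F'}\le q\ell$. The bounds on $H_{tu}$ follow from

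$$H_{tu}=\mathbf p_t^T\mathbf A\mathbf p_u-\frac{\mathbf 1_F^T\mathbf A\mathbf p_u+\mathbf p_t^T\mathbf A\mathbf 1_{F'}}q+\frac{\mathbf 1_F^T\mathbf A\mathbf 1_{F'}}{q^2}.$$

Call a set of $\ell$ right slots of one color *concurrent* if their lines share a point. The probability that some $q$ families contain $q$ disjoint concurrent sets is at most

$$\Big[m(q+1)\binom{q^2}{\ell}\,v\,(2/n)^\ell\Big]^q=o(1).$$

Outside this event, remove a maximal disjoint collection of concurrent sets from $\mathcal B$. Fewer than $q\ell$ lines are removed, and each point lies on at most $\ell-1$ remaining lines. Let $r_z$ count the removed lines through $z$. Two lines share at most one point, so the left side of (6) is at most

$$\sum_z[r_z-1]^+\le\sum_z\binom{r_z}2\le q^2\ell^2.\qquad∎$$

## Appendix B. Proof of Lemma 2.3

After conditioning, the assignments of the $q$ slots of each family and color to their $q$ points are independent uniform bijections. Denote their collection by $\omega$, and let $\Psi(\omega)=\max_{|\mathcal T|\le q^3}|\mathbf a_{\mathcal T}^T\mathbf f|$.

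For $t\in F$, the variable $\mathbf a_t^T\mathbf f$ is a sum of independent centered terms, one for each color. They are bounded by $2\|\mathbf f\|_\infty$ and have total variance at most $\|\mathbf f_F\|_2^2/q$. By Bernstein's inequality and a union bound, with probability at least $1/2$ all left atoms satisfy

$$|\mathbf a_t^T\mathbf f|\le C\ell\big(\|\mathbf f_F\|_2/\sqrt q+\|\mathbf f\|_\infty\big).$$

A family has $q^2$ atoms, and the $q$ largest values of $\|\mathbf f_F\|_2$ sum to at most $\sqrt q\|\mathbf f\|_*$. Hence the event

$$\mathcal A=\{\Psi\le\Psi_0\},\qquad\Psi_0=C\ell\big(q^2\|\mathbf f\|_*+q^3\|\mathbf f\|_\infty\big),$$

has probability at least $1/2$.

We use Talagrand's convex distance inequality, as extended to independent uniform permutations by McDiarmid [16]. For

$$d(\omega,\mathcal A)=\sup_{\|\mathbf w\|_2\le1}\ \min_{\omega'\in\mathcal A}\ \sum_{i:\,\omega(i)\ne\omega'(i)}|w_i|,$$

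it states that $\Pr(\mathcal A)\Pr(d(\omega,\mathcal A)\ge s)\le e^{-s^2/16}$.

Indexed by slots, the entries of $\mathbf a_{\mathcal T}$ do not depend on $\omega$. Choose $\mathcal T$ attaining $\Psi(\omega)$ and use those entries as weights. By (4),

$$\Psi(\omega)\le\Psi_0+2q^2\|\mathbf f\|_\infty\,d(\omega,\mathcal A).$$

Take $s=4\sqrt\tau$. ∎

## Appendix C. Proof of Lemma 2.5

Put $\mathbf b=\mathbf A\mathbf p_{\mathcal U}$, $\bar{\mathbf b}=\mathbf A\bar{\mathbf p}_{\mathcal U}$ and $\Lambda=2q\ell^2$. Both vectors are non-negative. We decompose

$$\mathbf f:=\mathbf A\mathbf a_{\mathcal U}=\mathbf f^\circ+[\mathbf b-\Lambda]^+-[\bar{\mathbf b}-\Lambda]^+,\qquad\mathbf f^\circ=\min(\mathbf b,\Lambda)-\min(\bar{\mathbf b},\Lambda). \tag{10}$$

Note that $|\mathbf f^\circ|\le\min(|\mathbf f|,\Lambda)$.

**Bounds on the three parts.** Suppose the conclusions of Lemmas 2.2 and 2.4 hold. By (5), (6) and convexity,

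$$\big\|[\bar{\mathbf b}-q\ell]^+\big\|_1\le q^3\ell^2. \tag{11}$$

Fix a left bundle $\mathcal B$. By Lemma 2.4, the $q^2$ largest entries of $|\mathbf f_{\mathcal B}|$ have sum $\lesssim q^3$. For $r>q^2$ the $r$-th largest is $\lesssim q^2/\sqrt r$, so the squares of the remaining entries have sum $\lesssim q^4$. It follows that

$$\|\mathbf f^\circ\|_*\lesssim q^2,\qquad\mathbf 1_{\mathcal B}^T[\mathbf b-\Lambda]^+\lesssim q^3. \tag{12}$$

For the second bound, use $[\mathbf b-\Lambda]^+\le[\mathbf f-\Lambda/2]^++[\bar{\mathbf b}-\Lambda/2]^+$ and (11), together with $[x-\Lambda/2]^+\le2x^2/\Lambda$ on the remaining entries.

If $|\mathcal U|\le q^2$, we also have

$$\big\|[\mathbf b-\Lambda]^+\big\|_1\lesssim q^3. \tag{13}$$

To see this, assign the atoms of $\mathcal U$ independently and uniformly to $2q$ parts. Each slot contains $q$ atoms. With probability $1-o(1)$, every part has at most $q$ atoms, and at most $\ell$ in any one slot. Such a partition gives $\mathbf p_{\mathcal U}\le\ell\sum_{i=1}^{2q}\mathbf 1_{\mathcal B_i}$ for some right bundles $\mathcal B_i$. Summing (6) proves (13).

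**Approximating $\mathbf f^\circ$.** Let $V_i=2^{-i}\Lambda$, and let $I$ be the first index with $V_I\le\sqrt q$. The vectors $\mathbf b,\bar{\mathbf b}$ are sums over $u\in\mathcal U$ of vectors with entries in $[0,1]$. For $0\le i<I$, estimate both sums without bias from

$$s_i=\lceil C\ell q^3\Lambda/V_i^2\rceil$$

independent uniform samples of $\mathcal U$. For any entry $b$ and its estimate $\tilde b$, Chernoff's bounds give

$$\Pr\big(|\min(\tilde b,\Lambda)-\min(b,\Lambda)|>V_i\big)\le2\exp\Big(-\frac{s_iV_i^2}{3q^3\Lambda}\Big).$$

For $b\le\Lambda$ this is the additive bound. For $b>\Lambda$ it follows from the lower-tail bound with relative error $V_i/\Lambda$.

A union bound shows that some sample estimates every entry of $\mathbf f^\circ$ within $2V_i$. Shrink each entry of this estimate toward zero by $2V_i$, stopping at zero. The resulting vector $\mathbf f_i$ satisfies

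$$|\mathbf f_i|\le|\mathbf f^\circ|,\qquad\|\mathbf f_i-\mathbf f^\circ\|_\infty\le4V_i .$$

Put $\mathbf f_{-1}=\mathbf 0$ and $\mathbf f_I=\mathbf f^\circ$.

**Summing the increments.** For $i<I$, the vector $\mathbf f_i$ is determined by $|\mathcal U|$ and the sample. The vector $\mathbf f_I$ is determined by $\mathcal U$. As $\mathcal U$ varies, $\mathbf f_i-\mathbf f_{i-1}$ therefore ranges over a list $\mathcal N_i$ with

$$\ln|\mathcal N_i|\lesssim q^4/V_i^2,\qquad0\le i\le I.$$

These lists depend only on the right injections. Apply Lemma 2.3 to every member of $\mathcal N_i$, with $\tau=\ln|\mathcal N_i|+\ell$. The total failure probability is $o(1)$. We intersect this event with those of Lemmas 2.2 and 2.4.

Each increment has $\ell_\infty$ norm at most $12V_i$, and by (12) its $\|\cdot\|_*$ norm is $\lesssim q^2$. Consequently,

$$|\mathbf a_{\mathcal T}^T\mathbf f^\circ|\lesssim\sum_{i=0}^Iq^2\big(q^2+(q+q^2/V_i)V_i\big)\lesssim q^4. \tag{14}$$

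**Completing the proof.** By (4) and (11), the last term of (10) contributes $\lesssim q^4$ in absolute value to $\mathbf a_{\mathcal T}^T\mathbf f$. For the middle term, $\mathbf p_{\mathcal T}\ge0$, (5) and (12) give

$$-\mathbf a_{\mathcal T}^T[\mathbf b-\Lambda]^+\le\bar{\mathbf p}_{\mathcal T}^T[\mathbf b-\Lambda]^+\lesssim q^4 .$$

Together with (14), this proves (7).

If $|\mathcal U|\le q^2$, then (4) and (13) bound the middle term in absolute value, so $\sum_{t,u}H_{tu}\lesssim q^4$. Since $|H_{tu}|\le H_{tu}+4\ell/q$, we obtain (8). The case $|\mathcal T|\le q^2$ follows by duality. ∎

## Appendix D. Proof of Lemma 3.4

Linear independence gives $S\le M$. We may assume that $M$ is large and $S\ge M^{3/5}$. Restrict attention to $N=\lceil3M/2\rceil$ atoms. In this appendix, $g_{tu}=\mathbf g_t^T\mathbf g_u$ and $\ell=\ln M$.

**Many correlations are strongly negative.** Lemma 3.3 with $\mathcal T=\emptyset$ gives, for every $t$,

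$$\sum_u[g_{tu}]^+\le3+2\ln S+2N/S\le L:=C\ell M/S .$$

Since $\sum_{t,u}g_{tu}\ge0$, the set $\mathcal V_0$ of rows with $\sum_u[-g_{tu}]^+\le10L$ has size at least $0.9N$. Put $\nu=1/(100L)$. Call $t,u$ *neighbors* if $g_{tu}\le-\nu$, and give that pair weight $g_{tu}^2$.

The Gram matrix on $\mathcal V_0$ has rank at most $M$. Its squared off-diagonal entries therefore sum to at least $|\mathcal V_0|^2/M-|\mathcal V_0|\ge0.35|\mathcal V_0|$.

In one row, any $S-1$ off-diagonal entries have squares summing to at most $\Delta_S^2\le0.01$. By Lemma 3.3, positive entries thus contribute at most $0.01+4N/S^2$ per row. Entries in $(-\nu,0)$ contribute at most $10\nu L=0.1$. Hence ordered pairs of neighbors in $\mathcal V_0$ have total weight at least $0.2|\mathcal V_0|$.

Repeatedly delete an index whose weight to the remaining indices is below $0.1$. This cannot exhaust $\mathcal V_0$. In the surviving set $\mathcal V$, every $t$ has weight at least $0.1$, and so has at least $S$ neighbors. Discarding its $S-1$ heaviest neighbors leaves a set $\mathcal R_t\subseteq\mathcal V$ with

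$$\sum_{u\in\mathcal R_t}g_{tu}^2\ge0.09,\qquad\max_{u\in\mathcal R_t}g_{tu}^2\le\frac{0.01}{S-1}. \tag{15}$$

**A random signal has many positive correlations.** Form $\mathcal U\subseteq\mathcal V$ using independent Bernoulli variables $\xi_u$ of mean $p=S/(4N)$. Put $\mathbf y=\mathbf G\mathbf 1_{\mathcal U}$ and $b_t=\mathbf g_t^T\mathbf y$.

With independent copies $\xi'_u$, let $Z=\sum_{u\in\mathcal R_t}(\xi_u-\xi'_u)g_{tu}$. By (15) and $S^2/M\to\infty$, its variance satisfies $s^2\ge0.09p\ge\max_{\mathcal R_t}g_{tu}^2$. Thus $\mathbb EZ^4\le4s^4$, and Hölder's inequality gives $\mathbb E|Z|\ge s/2$. Symmetrization and Jensen's inequality give

$$\mathbb E|b_t|\ge\tfrac12\mathbb E|Z|\ge c\sqrt p .$$

Also, $\mathbb E\sum_{t\in\mathcal V}b_t=p\|\mathbf G\mathbf 1_{\mathcal V}\|_2^2\ge0$. Therefore $\mathbb E\sum_{t\in\mathcal V}[b_t]^+\ge c|\mathcal V|\sqrt p$.

For $j\in\mathcal V$, the sum $\sum_u\xi_u[-g_{ju}]^+$ has mean at most $10pL=O(\ell)$. By Chernoff's bound, with probability $1-O(N^{-3})$ we have $|\mathcal U|\le S/2$ and $b_j\ge-C\ell$ for all $j\in\mathcal V$. Since $b_t\le N$, the exceptional event contributes negligibly to the preceding expectation. We can thus fix $\mathcal U$ with these two properties and $\sum_{t\in\mathcal V}[b_t]^+\ge c|\mathcal V|\sqrt p$.

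Discard values below a small multiple of $\sqrt p$ and divide the rest into $O(\ell)$ dyadic ranges. For some $b>0$, the set $\mathcal T_0=\{t\in\mathcal V:b\le b_t<2b\}$ satisfies

$$b|\mathcal T_0|\ge c|\mathcal V|\sqrt p/\ell .$$

**Projection produces a large wrong correlation.** By double counting, some $j\in\mathcal V$ has at least $S|\mathcal T_0|/|\mathcal V|$ neighbors in $\mathcal T_0$. Choose a set $\mathcal T_1$ of them with

$$\frac{S|\mathcal T_0|}{3|\mathcal V|}\le|\mathcal T_1|\le\frac S2 .$$

Put $a_t=-g_{jt}$. For some $i\ge0$, the set $\mathcal T=\{t\in\mathcal T_1:2^i\nu\le a_t<2^{i+1}\nu\}$ has at least $2^{-i-1}|\mathcal T_1|$ elements.

Let $\boldsymbol\Gamma$ be the Gram matrix on $\mathcal T$, and let $\mathbf a,\mathbf b$ collect the $a_t,b_t$ for $t\in\mathcal T$. Since $\|\boldsymbol\Gamma^{-1}-\mathbf I\|_2\le1/9$,

$$\mathbf a^T\boldsymbol\Gamma^{-1}\mathbf b\ge\big(1-\tfrac49\big)2^i\nu b|\mathcal T|\ge c\nu S\sqrt p/\ell .$$

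With $\mathbf P$ as in Lemma 3.3,

$$\mathbf g_j^T\mathbf P\mathbf y=b_j+\mathbf a^T\boldsymbol\Gamma^{-1}\mathbf b\ge c\nu S\sqrt p/\ell-C\ell .$$

On the other hand, $|\mathcal T|+|\mathcal U|\le S$, so summing Lemma 3.3 gives $\mathbf g_j^T\mathbf P\mathbf y\le3+2\ln S$. Here the term $u=j$ contributes at most one, and terms with $u\in\mathcal T$ vanish.

Thus $\nu S\sqrt p\le C\ell^2$. Substituting $\nu$ and $p$ gives $S^{5/2}\le CM^{3/2}\ell^3$, which is the claim. ∎
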